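# Instance-Optimal Data Subset Selection for Neural Network Training

Claude

*Autonomous unpublished manuscript*

## Abstract

How well can $m$ weighted examples replace a given training set when the network is not known in advance? We answer this question for deep ReLU networks on **every dataset**, up to polylogarithmic factors in the error and a constant factor in $m$. Let $\mathrm{med}_m$ be the average $m$-median cost of the data, and let $V$ be the number of parameters times the depth. Per unit Lipschitz constant on the examples, the optimal error in the loss is $\mathrm{med}_m\min\{1,\sqrt{V/m}\}$. For networks that interpolate the subset, it is $\mathrm{med}_m\min\{1,V/m\}$. One subset, computed without any model, attains both rates for all architectures at once. The matching lower bounds apply even to synthetic examples with signed weights, designed for a known architecture. For gradients, we show that uniform sampling is near-optimal on every dataset of distinct examples. Finally, we give a dimension-free lower bound for networks with five hidden layers and constant path norm: selection cannot substantially beat uniform sampling unless the data have small $m$-median cost.

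## 1 Introduction

A coreset is a small weighted subset of a training set on which every candidate model has nearly its true loss. Popular selection methods for deep learning match the gradients of one network at its current weights (Mirzasoleiman et al., 2020; Killamsetty et al., 2021). They have to be rerun when the network changes.

**Model-independent selection.** Tukan et al. (2023) proposed to select once, from the data alone, and to reuse the subset for the loss and gradients of every network. Their route passes through radial basis function networks (RBFNNs). Their coreset size is exponential in the squared norm of the centers, and they control the quadratic part of the RBFNN loss only up to a factor equal to the number of neurons. It remained open how accurate a model-independent subset can be, and how much is lost by ignoring the model.

**Selection versus uniform sampling.** A uniform sample is already model-independent, and it is hard to beat in experiments (Guo et al., 2022). On the other hand, careful pruning can improve scaling laws dramatically for the perceptron (Sorscher et al., 2022). Worst-case bounds cannot tell us which behavior to expect, because a lower bound for one constructed dataset says nothing about another.

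**Our goal is to determine, for each individual dataset, the best error that any $m$ weighted examples can achieve, and to attain it without looking at the model.**

### 1.1 Our Contributions

We consider fully connected ReLU networks of width $w$ and depth $D$ with the hinge loss. Suppose that $w$ is at least polylogarithmic, $D$ is at least logarithmic, and $wD$ is at least the input dimension. Then $V\asymp w^2D^2$, and we obtain the following rates.

| Quantity | Optimal value on the given dataset | Attained by |
|---|---|---|
| Loss error, over all networks | $\mathrm{med}_m\cdot\min\{1,\sqrt{V/m}\}$ | Algorithm 1 |
| True loss, over networks that fit the subset (realizable data) | $\mathrm{med}_m\cdot\min\{1,V/m\}$ | Algorithm 1 |
| Gradient error, over all networks (distinct examples) | $\min\{1,\sqrt{V/m}\}$ | Uniform sampling |

The first two rows are normalized by the Lipschitz constant of the loss on the examples. The third is normalized by the largest per-example gradient. Specifically:

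(i) We prove the three lower bounds for each dataset separately. They also cover dataset distillation (Theorem 3.1).

(ii) We attain the first two rates with a single positively weighted subset, simultaneously for all widths and depths (Theorem 3.2). Knowing the architecture therefore saves at most polylogarithmic factors.

(iii) We show that no fixed subset approximates all gradients substantially better than a uniform sample (Theorems 3.1 and 3.3).

(iv) We prove a lower bound of $(\mathrm{med}_m/\log n)^{O(1)}/\sqrt m$ for networks of constant depth and constant path norm, with no loss in the dimension (Theorem 4.1).

The lower bounds are the main contribution. The upper bounds combine known sampling and counting techniques.

### 1.2 Related Work

Our sampling scores are the usual $k$-median sensitivity scores (Langberg & Schulman, 2010; Feldman & Langberg, 2011). Sener & Savarese (2018) used clustering to select training data. The closest upper bound is that of Axiotis et al. (2024), who estimate a fixed Hölder continuous loss, after evaluating it at cluster centers, with an error proportional to a clustering cost. Cohen-Addad et al. (2026) give a low-rank counterpart. For analytic losses, stronger compression follows from discrepancy (Karnin & Liberty, 2019) or moment matching (Wang et al., 2025).

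Lower bounds for ReLU-type functions are known for particular inputs, such as the sphere (Bourgain et al., 1989) and a reweighted Boolean cube (Li et al., 2020). Ayed & Hayou (2023) prove limitations for score-based pruning rules. We are not aware of earlier matching bounds for networks of a given size that cover every dataset and every selection method.

**Coresets for all Lipschitz functions.** The Wasserstein coresets of Claici et al. (2018), which Tukan et al. suggest combining with their approach, handle all Lipschitz functions. By Kantorovich duality, their optimal error is the $m$-median cost. For a single Lipschitz function, randomized quadrature gains a further factor of about $m^{-1/2}$ (Bakhvalov, 1959), and Creutzig et al. (2009) relate this rate to quantization for general measures. Our first rate interpolates between these two cases.

The classical lower bounds use about $m$ independently signed bumps placed according to the measure. A network with $V\ll m$ can store neither the locations nor the signs. We place the bumps on a random grid, generate their signs by hashing, and spend the network's memory on correcting the signs one hash bucket at a time.

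## 2 Preliminaries

The symbols $c,C$ denote positive absolute constants whose values may change. An *example* is a pair $p=(x_p,y_p)$, with $x_p$ in the Euclidean unit ball of $\mathbb R^d$ and $y_p\in\{\pm1\}$. We use the metric
$$\mathrm{dist}(p,q)=\begin{cases}\|x_p-x_q\|&y_p=y_q,\\2&y_p\ne y_q.\end{cases}$$
The dataset $P$ is a multiset of $n\ge2$ examples. Let $\Delta\ge1$ be such that distinct examples of $P$ are at distance at least $1/\Delta$. Put $\Lambda=\log_2(2nd\Delta)$. For $1\le m\le n$, define
$$\mathrm{med}_m=\min_{|A|\le m}\frac1n\sum_{p\in P}\mathrm{dist}(p,A),$$
where $A$ ranges over sets of arbitrary examples. If $\mathrm{med}_m>0$, then two distinct examples share a center, so $\mathrm{med}_m\ge1/(n\Delta)$.

**Definition 2.1 (Summary).** A *summary of size $m$* is a pair $(S,v)$, where $S$ is a nonempty set of at most $m$ examples and $v:S\to\mathbb R$. We require neither $S\subseteq P$ nor $v\ge0$.

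**Networks.** Let $\mathcal N(w,D)$ be the set of fully connected ReLU networks with $D$ hidden layers of width $w$ and one affine output. Put
$$V=wD(wD+d),$$
which is the number of parameters times $D$, up to a constant factor. For a network $f$, write
$$\ell_f(p)=\mathrm{ReLU}(1-y_pf(x_p)),\qquad \mathcal L_P(f)=\frac1n\sum_{p\in P}\ell_f(p),\qquad \mathcal L_S(f)=\sum_{p\in S}v(p)\ell_f(p).$$
Gradients are taken with respect to all parameters by backpropagation, with $\mathrm{ReLU}'(0)=0$.

**Definition 2.2 (Lipschitz constant on the examples).** For a set $X$ of examples, $\mathrm{Lip}_X(h)$ is the least $L$ such that $|h(p)-h(q)|\le L\|x_p-x_q\|$ for all $p,q\in X$ with the same label.

In particular, $\mathrm{Lip}_X(\ell_f)$ is at most the usual Lipschitz constant of $f$.

## 3 Method

**Algorithm 1:** $\mathrm{Select}(P,m)$

1. Compute at most $m$ centers $A\subseteq P$ whose average cost $\kappa$ is $O(\mathrm{med}_m)$, for example by local search (Arya et al., 2004).
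2. Partition $P$ by nearest center and by label, into at most $2m$ clusters. If $\kappa=0$, return one example per cluster, weighted by the cluster's share of $P$.
3. For each $p$ in a cluster $T$, set
$$s(p)=\mathrm{dist}(p,A)+\frac1{|T|}\sum_{q\in T}\mathrm{dist}(q,A)+\kappa.$$
4. Set $\tau=\kappa/m$ and $v\equiv1/n$. Call $p$ *open* if $0<v(p)<\tau/s(p)$.
5. While some cluster has two open examples $p,q$, replace $(v(p),v(q))$ by $(v(p)+\omega,v(q)-\omega)$. Here $\omega$ has mean zero and takes the two extreme values that keep both weights within their intervals.
6. Return the support $S$ of $v$, with its weights.

**Overview of Algorithm 1.** Each transfer closes at least one example, so there are at most $n$ transfers. The total weight of each cluster never changes. Hence only the variation of the loss within clusters causes error. That variation is at most $s(p)$ at $p$ per unit Lipschitz constant, and the cap $\tau/s(p)$ limits its effect.

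### 3.1 Analysis

#### 3.1.1 Lower bounds on every dataset

**Theorem 3.1.** Let $w\ge\Lambda^C$ and $D\ge C\Lambda$, and put $\chi=\min\{1,w^2D^2/m\}$. The following hold for every dataset $P$ and every summary $(S,v)$ of size $m$.

(i) There is $f\in\mathcal N(w,D)$ with $\mathrm{Lip}_{P\cup S}(\ell_f)\le1$ and
$$|\mathcal L_S(f)-\mathcal L_P(f)|\ge\Lambda^{-C}\,\mathrm{med}_m\sqrt\chi.$$

(ii) Suppose that some network of width at most $w/2$ and depth at most $D/2$ has zero loss on $P\cup S$. Then there is $f\in\mathcal N(w,D)$ with $\mathrm{Lip}_{P\cup S}(\ell_f)\le1$, zero loss at every example of $S$, and
$$\mathcal L_P(f)\ge\Lambda^{-C}\,\mathrm{med}_m\,\chi.$$

(iii) Suppose that the examples of $P$ are distinct and $m\le n/2$. Then there is $f\in\mathcal N(w,D)$ with $\|\nabla\ell_f(p)\|\le2$ on $P\cup S$ and
$$\|\nabla\mathcal L_S(f)-\nabla\mathcal L_P(f)\|\ge c\sqrt\chi.$$

The idea behind (i) is as follows. At some scale $r$, a fraction $M$ of the data is at distance at least $r$ from $S$, where $rM$ is at least about $\mathrm{med}_m$. On a grid of scale $r$, the summary must place this mass in the wrong cells, and it occupies at most $m$ cells. We give the cells pseudorandom signs and hash them into $K\asymp\chi m$ buckets. A table with one correcting sign per bucket then produces an error of about $rM\sqrt{K/m}$.

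#### 3.1.2 Matching upper bounds

**Theorem 3.2.** With probability at least $0.9$, Algorithm 1 returns at most $62m$ examples of $P$, with positive weights summing to one, such that the following holds for all $w,D$ and all $f\in\mathcal N(w,D)$. With $\eta=\min\{1,V\Lambda/m\}$ and $B=\mathrm{Lip}_P(\ell_f)\,\mathrm{med}_m$,
$$|\mathcal L_S(f)-\mathcal L_P(f)|\le C\Big(\sqrt{\eta B\min\{B,\mathcal L_P(f)\}}+\eta B\Big).$$
In particular, the error is at most $CB\sqrt\eta$. It is also at most $\varepsilon\mathcal L_P(f)+C\eta B/\varepsilon$ for every $\varepsilon\in(0,1)$.

When $d\le wD$, the first consequence matches Theorem 3.1(i). The second gives $\mathcal L_P(f)\le C\eta B$ whenever $\mathcal L_S(f)=0$, which matches Theorem 3.1(ii). The next theorem matches part (iii).

**Theorem 3.3.** Fix $w,D$. Let $S$ consist of $m$ independent uniform draws from $P$, each with weight $1/m$. With probability at least $0.9$, every $f\in\mathcal N(w,D)$ satisfies
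$$\|\nabla\mathcal L_S(f)-\nabla\mathcal L_P(f)\|\le C\max_{p\in P}\|\nabla\ell_f(p)\|\cdot\min\{1,\sqrt{V\Lambda/m}\}.$$

## 4 Networks with Small Weights

The networks of Theorem 3.1 have at least logarithmic depth, and those of parts (i) and (ii) may have large weights. We now bound both the depth and the norm by constants.

In this section we allow skip connections. The *path norm* is defined recursively: a unit
$$g(x)=\langle u,x\rangle+b+\sum_i c_i\,\mathrm{ReLU}(g_i(x))$$
has path norm $\|u\|+|b|+\sum_i|c_i|\,\|g_i\|_{\rm path}$. The path norm bounds both $|g|$ on the unit ball and the global Lipschitz constant of $g$. For constant depth and path norm, uniform sampling has expected worst-case loss error $O(1/\sqrt m)$, at any width and in any dimension. This is the standard contraction bound (Bartlett & Mendelson, 2002).

**Theorem 4.1.** Suppose that $d\le m\le n$ and $\mathrm{med}_m>0$. Put
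$$\Gamma=\frac{2\log_2(2n)}{\mathrm{med}_m}.$$
For every summary of size $m$ with nonnegative weights summing to one, there is a ReLU network $f$ with five hidden layers, at most $\Gamma^C$ neurons, and path norm at most $3$, such that
$$|\mathcal L_S(f)-\mathcal L_P(f)|\ge\frac{\Gamma^{-C}}{\sqrt m}.$$

Thus uniform sampling is optimal up to polylogarithmic factors on every dataset with $\mathrm{med}_m\ge1/\mathrm{polylog}(n)$.

A direct use of the previous construction would lose a factor $\sqrt d$, the cost in norm of a random projection. To avoid this, we split the second-moment matrix into bands of eigenvectors and locate a band in which the summary misplaces mass. If this band has index $j$, the grid costs about $2^{j/2}$ in norm. The eigenvalues in the band are $O(2^{-j})$, and this lets a suitable linear function recover the same factor.

## 5 Consequences for Data Selection

**One statistic measures the possible gain.** For a fine regular grid in a cube of fixed dimension $k$, we have $\mathrm{med}_m\asymp m^{-1/k}$. For $m\ge V$, the optimal loss error is then $\sqrt V\,m^{-1/2-1/k}$, up to polylogarithmic factors. In contrast, suppose that all pairwise distances are at least a constant, as for random unit vectors in dimension $C\log n$. Then $\mathrm{med}_m\ge c$ for all $m\le n/2$, and selection gains at most polylogarithmic factors.

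**Pruning still follows a power law.** On realizable grid data, the worst interpolant of the best subset has loss $Vm^{-1-1/k}$, up to polylogarithmic factors. No selection rule gives exponential decay for all Lipschitz interpolants.

**The same subset serves other models.** Lemma A.6 below does not involve networks. A union bound therefore extends Theorem 3.2 to any family of nonnegative $1$-Lipschitz losses with a $\tau$-net of size $e^u$, $u\ge1$, with $u$ in place of $V\Lambda$ and $B=\mathrm{med}_m$.

For example, consider RBFNNs $\sum_{i\le L}\alpha_ie^{-\|x-c_i\|^2}$ with signed weights, where $\sum_i|\alpha_i|\le R$, $\|c_i\|\le R$ and $R\ge1$. Their squared losses are $O(R^2)$-Lipschitz, and a net of the parameters gives $u=O(Ld(\Lambda+\log(LR)))$. Algorithm 1 thus approximates the full squared loss within
$$\varepsilon\mathcal L_P+O\!\left(\frac{R^2u\,\mathrm{med}_m}{\varepsilon m}\right).$$

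## 6 Conclusion and Future Work

For the loss of deep ReLU networks, model-independent selection is near-optimal on every dataset, and its error is governed by the $m$-median cost. For their gradients, no fixed summary substantially improves on uniform sampling.

Our results have several limits. We treat two labels and the hinge loss, and we have not optimized the logarithmic factors. The matching bounds measure the Lipschitz constant on the examples. If it is measured on the whole ball, our proof of Theorem 3.1(i) loses a factor $\sqrt d$. We also do not know the best power of $\mathrm{med}_m$ in Theorem 4.1. Finally, the lower bounds concern a fixed summary and the worst parameters or interpolant. They leave room for methods that reselect during training or exploit the bias of a particular optimizer.

## A Constructions and Tools

For a signed measure $\nu$, we write $\nu(g)=\int g\,d\nu$. ReLU networks compute absolute values, minima and $\mathrm{clip}(s)=\min\{1,\max\{0,s\}\}$ with $O(1)$ neurons. They carry a value through a layer with two neurons.

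### A.1 Grids, hashing and tables

**Lemma A.1.** Let $Q\subset\mathbb R^k$ have at most $N$ points, where $N\ge2$. For $t=\lceil C\log N\rceil$, there is $G\in\mathbb R^{t\times k}$, with rows of norm at most $C\sqrt{kt}$, such that
$$\|x-x'\|\le\|G(x-x')\|_\infty\le C\sqrt t\,\|x-x'\|\qquad(x,x'\in Q).$$

*Proof.* Take independent standard Gaussian entries. For one pair, the left inequality fails with probability at most $0.7^t$, and the right with probability at most $2te^{-C^2t/2}$. By Markov's inequality, each row is too long with probability at most $1/(C^2t)$. Take a union bound. ∎

Given a scale $r>0$, a shift $\sigma\in[0,1)^t$ and a padding $\gamma\in(0,1/4)$, put
$$\zeta(x)=Gx/r+\sigma,\qquad z(x)=\lfloor\zeta(x)\rfloor,\qquad a(x)=\mathrm{ReLU}\Big(1-\sum_{i=1}^t\beta(\zeta_i(x))\Big).$$
Here $\beta$ equals $1$ within distance $\gamma$ of $\mathbb Z$, equals $0$ at distance at least $2\gamma$, and is linear in between. A *cell* is a level set of $z$. We use four properties.

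- **(G1)** Two points of $Q$ in the same cell are at distance less than $r$.
- **(G2)** For a uniform shift, $\mathbb E\,a(x)$ does not depend on $x$, and $\Pr[a(x)<1]\le4\gamma t$.
- **(G3)** If $a(x)>0$, every coordinate of $\zeta(x)$ is farther than $\gamma$ from $\mathbb Z$.
- **(G4)** For every $b:\mathbb Z^t\to\{0,1\}$, the function $a(x)b(z(x))$ is $Ct^{3/2}/(\gamma r)$-Lipschitz on $Q$.

The first three follow from the definitions. For (G4), regard the product as a function of $\zeta$. It is $(t/\gamma)$-Lipschitz in $\|\cdot\|_\infty$ on each unit cube and vanishes near the cube's boundary. It therefore has that Lipschitz constant on all of $\mathbb R^t$, and Lemma A.1 applies.

The next lemma uses the isolation argument of Siegel (2004).

**Lemma A.2 (Hashing).** Let $Z\subseteq\{-R,\dots,R\}^t$ have at most $N$ elements, and let $k\ge2$. There is a random $\xi:\{-R,\dots,R\}^t\to\{\pm1\}$ whose values on $Z$ are uniform and $k$-wise independent. Every realization is computed by a ReLU network with two hidden layers, whose size and weights are polynomial in $R,t,k,\log N$.

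*Proof.* Take a prime $\pi$ between $2\max\{R,k\}$ and $4\max\{R,k\}$, and let $q=\lceil k\log_2N\rceil+1$. For $i\le q$, put $h_i(z)=\langle c_i,z\rangle\bmod\pi$, with independent uniform $c_i\in\{0,\dots,\pi-1\}^t$. Distinct vectors collide with probability $1/\pi$.

Consider a nonempty $I\subseteq Z$ with $|I|\le k$. A fixed element of $I$ collides under $h_i$ with another element of $I$ with probability at most $1/2$. Since $N^k2^{-q}<1$, we can fix the $c_i$ so that every such $I$ has an element that is isolated by some $h_i$.

Let the $T_i$ be independent random bit tables, and put
$$\xi(z)=(-1)^{\sum_iT_i(h_i(z))}.$$
The isolated element gives $\mathbb E\prod_{z\in I}\xi(z)=0$, which proves uniformity and $k$-wise independence. One hidden layer computes each $T_i(h_i(z))$ by piecewise linear interpolation in the integer $\langle c_i,z\rangle$. A second layer computes the parity in the same way. ∎

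The following is the standard bit-extraction construction (Bartlett et al., 2019; Lu et al., 2021).

**Lemma A.3 (Tables).** Let $u,h$ be powers of two. Every table of $u^2h^2$ bits, addressed in binary, is computed by a ReLU network of width $O(u)$ and depth $O(h)$.

*Proof.* Split the address into integers $i,j\in[u]$ and $k,l\in[h]$, which are affine in the address bits. Let $T_{ijk}\in[0,1)$ have the corresponding $h$ entries as its binary digits. Compute and carry all indicators $\mathbf 1[i=i']$ and $\mathbf 1[j=j']$. At stage $k'=1,\dots,h$, add
$$\sum_{j'}\mathrm{ReLU}\Big(\sum_{i'}T_{i'j'k'}\mathbf 1[i=i']-\mathbf 1[j\ne j']-|k-k'|\Big)$$
to an accumulator. Its final value is $T=T_{ijk}$.

Next, for $l'=1,\dots,h$, compute the leading digit $e=\mathrm{clip}(2^h(T-\frac12)+1)$. Add $\mathrm{ReLU}(e-|l-l'|)$ to the output, and replace $T$ by $2T-e$. ∎

For the next two lemmas, assume the hypotheses of Theorem 3.1. Let $Q$ consist of the inputs of $P\cup S$, so that $t=O(\Lambda)$. Let $K$ be the largest power of two that is at most $\min\{m,cw^2D^2\}$, for a sufficiently small $c$. Then $K/m\asymp\chi$.

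A *hash bit* is a function from Lemma A.2, with $k=4$, applied to the binary digits of $z$. A *hashed table* is a function $b(z)\in\{0,1\}$ obtained in three steps:

1. Compute $O(\Lambda)$ hash bits.
2. Use $\log_2K$ of them to address a table of $K$ bits.
3. Combine the answer with the other hash bits in one AND or XOR gate, with negations allowed.

**Lemma A.4.** If $2^{-2\Lambda}\le r\le2$ and $b$ is a hashed table, then $a(x)b(z(x))$ is computed on the unit ball by a network of width at most $w/2$ and depth at most $D/2$.

*Proof.* After an integer translation, each coordinate $s$ of $\zeta$ lies in $[0,2^h]$, where $h=O(\Lambda)$. The successive maps $s\mapsto|s-2^i|$, for $i=h-1,\dots,0$, preserve the distance to $\mathbb Z$ and bring $s$ into $[0,1]$. So $a$ is computed exactly in depth $O(\Lambda)$.

In parallel, for $i=h-1,\dots,0$, compute $e_i=\mathrm{clip}((s-2^i)/\gamma)$ and subtract $2^ie_i$ from $s$. By (G3), these are the binary digits of $z$ whenever $a(x)>0$. Lemmas A.2 and A.3 then give a value $\tilde b$ that equals $b(z(x))$ at such points. Output $\min\{a,\mathrm{ReLU}(\tilde b)\}$, which is also correct when $a=0$.

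Apart from the table, this uses width $\Lambda^{O(1)}$ and depth $O(\Lambda)$. The table fits by the choice of $K$. ∎

The next lemma applies the hashing scheme of CountSketch (Charikar et al., 2002).

**Lemma A.5.** Assign a real number $c_E$ to each cell $E$ that meets $Q$. Let $\mathcal O$ be a set of at most $m$ of these cells. Some hashed table $b$ satisfies
$$\Big|\sum_Eb(E)c_E\Big|\ge c\sqrt\chi\sum_{E\in\mathcal O}|c_E|.$$

*Proof.* Use independent hash bits to give each cell a sign $\xi_E$ and a bucket $H(E)\in[K]$. Put $Y_i=\sum_{H(E)=i}\xi_Ec_E$, and let $n_i$ be the number of cells of $\mathcal O$ in bucket $i$.

Condition on $H$. Four-wise independence gives $\mathbb EY_i^4\le3(\mathbb EY_i^2)^2$. By Hölder's inequality and then Cauchy–Schwarz,
$$\mathbb E|Y_i|\ge\frac1{\sqrt3}\Big(\sum_{H(E)=i}c_E^2\Big)^{1/2}\ge\frac1{\sqrt3}\sum_{E\in\mathcal O,\ H(E)=i}\frac{|c_E|}{\sqrt{n_i}}.$$
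For $E\in\mathcal O$, pairwise independence gives $\mathbb E\,n_{H(E)}\le1+m/K$. By Jensen's inequality, some realization therefore has
$$\sum_i|Y_i|\ge\frac{\sum_{E\in\mathcal O}|c_E|}{\sqrt{3(1+m/K)}}.$$
Store signs $\theta_i$ with $\theta_iY_i=|Y_i|$ in the table. The functions $b_\pm(E)=\mathbf 1[\xi_E\theta_{H(E)}=\pm1]$ are hashed tables, and $\sum_E(b_+-b_-)(E)c_E=\sum_i|Y_i|$. One of them satisfies the claim. ∎

### A.2 Concentration and counting

Let $\mu$ be the uniform measure on $P$. Step 5 of Algorithm 1 is a form of pivotal sampling (Deville & Tillé, 1998). We analyze it by the negative correlation argument of Chekuri et al. (2010).

**Lemma A.6.** Suppose that $\kappa>0$. Let $h:P\to[0,\infty)$ satisfy $\mathrm{Lip}_P(h)\le1$, and let $u\ge1$. With probability at least $1-4e^{-u}$,
$$|v(h)-\mu(h)|\le C\Big(\sqrt{u\tau\min\{\kappa,\mu(h)\}}+u\tau\Big).$$

*Proof.* For each initially open $p$, put $X_p=v(p)s(p)/\tau\in[0,1]$. Fix coefficients $\alpha_p\in[0,1]$ and $\theta\in\mathbb R$, and consider
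$$\Phi=\prod_p\big(1+X_p(e^{\theta\alpha_p}-1)\big).$$
All factors are positive, and the numbers $e^{\theta\alpha_p}-1$ have a common sign. A transfer moves two coordinates in opposite directions, so $\Phi$ is concave in $\omega$. Hence its expectation cannot increase.

Let $Z=\sum_p\alpha_pX_p$ at the end of the algorithm. Each $X_p$ is a martingale, so convexity of the exponential gives
$$\mathbb Ee^{\theta Z}\le\mathbb E\Phi\le\exp\big((e^\theta-1)\mathbb EZ\big).$$
Chernoff's bound now gives $|Z-\mathbb EZ|\le C(\sqrt{u\,\mathbb EZ}+u)$ with probability at least $1-2e^{-u}$.

Obtain $g$ from $h$ by subtracting its mean on each cluster. Cluster weights are preserved, so
$$(v-\mu)(h)=(v-\mu)(g)=\tau\sum_p(X_p-\mathbb EX_p)\frac{g(p)}{s(p)}.$$
The triangle inequality through the cluster center gives $|g|\le s$. Moreover, $\mu(s)=3\kappa$ and $\mu(|g|)\le2\mu(h)$. Apply the concentration bound to the positive and negative parts of $g/s$. In both cases, $\mathbb EZ\le\min\{3\kappa,2\mu(h)\}/\tau$. ∎

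The next count follows Bartlett et al. (2019). It uses the fact that $s$ polynomials of degree at most $k$ in $N$ variables realize at most $(Cks)^N$ sign patterns in $\{-,0,+\}^s$ (Pollack & Roy, 1993).

**Lemma A.7.** Suppose that $V\le m$ and $2^{-2\Lambda}\le\tau\le2$. Let $\mathcal H$ be any set of functions $P\to[-2,2]$, each of the form
$$p\mapsto\alpha\ell_f(p)+\alpha_{y_p}\qquad\text{or}\qquad p\mapsto\langle u,\nabla\ell_f(p)\rangle,$$
where $f\in\mathcal N(w,D)$. Then $\mathcal H$ contains a $\tau$-net, in the supremum norm, of size $e^{O(V\Lambda)}$.

*Proof.* Let $W$ be the number of parameters. Once the signs of all earlier layers on $P$ are fixed, the preactivations of a layer are polynomials of degree at most $D+1$ in the parameters. Treat the hinge as one more layer. There are then at most $(CDnw)^{W(D+1)}$ activation patterns on $P$.

For a fixed pattern, the values of either form are polynomials of degree at most $D+2$ in at most $2W+3$ variables. Comparing them with the multiples of $\tau$ in $[-2,2]$ has at most $(CDn/\tau)^{2W+3}$ outcomes. Choose one member of $\mathcal H$ for each outcome that occurs. Since $WD=O(V)$, the bound follows. ∎

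## B Proofs of the Main Theorems

### B.1 Proof of Theorem 3.1

For a chosen label $y$, let $\mu$ and $v$ now denote the data and summary measures restricted to that label, viewed as measures on inputs. Put $\nu=\mu-v$. A cell is *occupied* if it contains the input of an example of $S$ with label $y$. The set $\mathcal O$ of occupied cells has size at most $m$, and $\nu$ is nonnegative on all other cells.

**Choosing the scale for (i) and (ii).** We may assume that $\mathrm{med}_m>0$. The average of $\mathrm{dist}(p,S)$ is at least $\mathrm{med}_m$. Choose a label $y$ that contributes at least half of this average, and sort its distances as $r_1\ge r_2\ge\cdots$. Then
$$\sum_ir_i\le(1+\ln n)\max_i\,ir_i.$$
Hence there are $r\in(0,2]$ and a set $F$ of examples with label $y$, of mass $M$, such that
$$\mathrm{dist}(p,S)\ge r\quad(p\in F),\qquad rM\ge\frac{\mathrm{med}_m}{2(1+\ln n)}.\tag{1}$$
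In particular, $r\ge2^{-2\Lambda}$.

Use the grid with scale $r$ and padding $\gamma=1/(8t)$. By (G1), $F$ avoids the occupied cells. By (G2), $\mathbb E\,\mu(a\mathbf 1_F)\ge M/2$. By (G4), for $\alpha=cr/t^{5/2}$ and every hashed table $b$, the nonnegative function
$$g(x)=\alpha\,a(x)b(z(x))\tag{2}$$
is $1$-Lipschitz on $Q$. Lemma A.4 implements it.

**Part (i).** For any $g\ge0$, the predictor $f=-y(1+g)$ has loss $2+g$ on label $y$ and loss zero on the other label. Its error is therefore $|\nu(2+g)|$. If $\nu(1)\ne0$, a large constant $g$ proves the claim. So assume that $\nu(1)=0$.

Put $c_E=\nu(a\mathbf 1_E)$. By (G2), $\mathbb E\sum_Ec_E=0$. It follows that
$$\mathbb E\Big[-\sum_{E\in\mathcal O}c_E\Big]=\mathbb E\sum_{E\notin\mathcal O}c_E\ge\mathbb E\,\mu(a\mathbf 1_F)\ge M/2.$$
Fix a shift with $\sum_{E\in\mathcal O}|c_E|\ge M/2$, and take $b$ from Lemma A.5. The function (2) satisfies $|\nu(g)|\ge c\alpha M\sqrt\chi$. Now apply (1).

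**Part (ii).** Fix a shift with $\mu(a\mathbf 1_F)\ge M/2$. Choose a power of two $K'$ with $2m\le KK'<4m$. Use independent hash bits to give each cell a pair
$$(H(E),H'(E))\in[K]\times[K'].$$
As in a Bloom filter (Bloom, 1970), mark entry $i$ of the table if some occupied cell has the pair $(i,1)$. Let $b(E)=1$ exactly when $H'(E)=1$ and entry $H(E)$ is unmarked.

This is a hashed table, and it vanishes on every occupied cell. For an unoccupied cell that meets $Q$, pairwise independence gives
$$\Pr[b(E)=1]\ge\frac1{K'}\Big(1-\frac m{KK'}\Big)\ge\frac K{8m}.$$
So, for some realization, the function (2) vanishes at all examples of $S$ with label $y$ and satisfies $\mu(g)\ge c\alpha M\chi$.

Let $f_0$ be the assumed network with zero loss, and put
$$f=y\min\{yf_0,\,1-g\}\in\mathcal N(w,D).$$
On examples of $P\cup S$ with label $y$, we have $yf_0\ge1$, so the loss of $f$ is $g$. On the other examples, $yf\le yf_0\le-1$, so the loss is zero. The claim follows from (1).

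**Part (iii).** Put $r=1/(2\Delta)$. Each example of $S$ is at distance less than $r$ from at most one example of $P$. Hence, for some label $y$, examples of total mass at least $1/4$ are at distance at least $r$ from $S$. Take $\gamma=1/(8t|Q|)$. By (G2), some shift has $a=1$ on all of $Q$.

The unoccupied cells have total $\nu$-mass at least $1/4$. Therefore
$$|\nu(1)|\ge\tfrac18\qquad\text{or}\qquad\sum_{E\in\mathcal O}|\nu(E)|\ge\tfrac18.$$
In either case, Lemma A.5 gives a hashed table $b$ with $\|(\nu(1),\nu(b\circ z))\|\ge c\sqrt\chi$.

Using Lemma A.4, build a network in which one neuron of the last hidden layer has preactivation $2b(z(x))-1$ on $Q$. Give this neuron output weight $1$, set the other output weights to zero, and set the output bias to $-2y$.

Now multiply every hidden weight matrix by $\delta>0$, and the biases of hidden layer $j$ by $\delta^j$. The activation pattern does not change, and the activations of layer $j$ scale by $\delta^j$. As $\delta\to0$, we have $f\to-2y$. So for small $\delta$ the hinge is active exactly on label $y$.

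The derivative of $f$ with respect to the output bias is $1$. Its derivative with respect to the bias of the distinguished neuron is $b(z(x))$. Every other derivative is $O(\delta)$. Thus the per-example gradients have limiting norm at most $\sqrt2$, and the norm of the gradient error tends to $\|(\nu(1),\nu(b\circ z))\|$. A sufficiently small $\delta$ proves the claim. ∎

### B.2 Proof of Theorem 3.2

If $\kappa=0$, the summary is exact. Assume that $\kappa>0$, and let $\mu$ again be uniform on $P$. Since $\mathbb E\,v(s)=3\kappa$, we have $v(s)\le60\kappa$ with probability at least $0.95$.

At termination, each cluster has at most one open example. Every other example of $S$ has $v(p)s(p)\ge\tau$. On the event above, we therefore have
$$|S|\le2m+60\kappa/\tau=62m.$$
Moreover, subtracting cluster means as in Lemma A.6 shows that $|(v-\mu)(h)|\le60\kappa$ whenever $\mathrm{Lip}_P(h)\le1$. This proves the theorem for architectures with $\eta=1$.

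Consider an architecture with $V\Lambda<m$. A loss with $\mathrm{Lip}_P(\ell_f)=0$ is constant on each label and has no error. For every other loss, subtract its minimum on each label and divide by $\mathrm{Lip}_P(\ell_f)$. The resulting function $h$ has values in $[0,2]$ and satisfies
$$\mathrm{Lip}_P(h)=1,\qquad\mu(h)\le\frac{\mathcal L_P(f)}{\mathrm{Lip}_P(\ell_f)},\qquad(v-\mu)(h)=\frac{\mathcal L_S(f)-\mathcal L_P(f)}{\mathrm{Lip}_P(\ell_f)}.$$
Since $\tau\ge1/(n^2\Delta)$, Lemma A.7 gives a $\tau$-net of these functions.

Apply Lemma A.6, with $u=CV\Lambda$, to each member of the net. There are at most $m^2$ architectures to consider, so the total failure probability is at most $0.05$ when $C$ is large. Passing from a net member to a nearby function changes the error by at most $2\tau$ and the mean by at most $\tau$.

Finally, $u\tau=C\eta\kappa$ and $\kappa=O(\mathrm{med}_m)$, which gives the stated bound. The two consequences follow from $\eta\le1$ and the arithmetic–geometric mean inequality. ∎

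### B.3 Proof of Theorem 3.3

The claim is immediate if $V\Lambda\ge m$. Otherwise, apply Lemma A.7, with $\tau=1/m$, to those functions $\langle u,\nabla\ell_f\rangle$ that are bounded by $1$ on $P$. By Hoeffding's inequality and a union bound, all of them have sampling error at most $C\sqrt{V\Lambda/m}$, with probability at least $0.9$.

For a given $f$ with nonzero gradient error, choose $u$ in the direction of that error, with norm $1/\max_p\|\nabla\ell_f(p)\|$. ∎

### B.4 Proof of Theorem 4.1

In this proof, write $\kappa=\mathrm{med}_m$, and discard summary points of weight zero. Choose a label $y$ that contributes at least $\kappa/2$ to the average of $\mathrm{dist}(p,S)$. Since distances are at most $2$, the examples with label $y$ and $\mathrm{dist}(p,S)>\kappa/4$ have mass at least $\kappa/8$.

Restrict $\mu$ and $v$ to this label. Put $\nu=\mu-v$ and $\lambda=\mu+v$, and let $Q$ be the support of $\lambda$. Then $|\nu|\le\lambda$ and $\lambda(1)\le2$.

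Let $\epsilon$ be the supremum of the loss error over the networks in the theorem. Suppose that $g$ is such a network and has path norm at most $1$. The predictors $-y(2\pm g)$ have losses $3\pm g$ on label $y$ and zero on the other label. Hence $|\nu(g)|\le\epsilon$. By scaling,
$$|\nu(g)|\le\epsilon\|g\|_{\rm path}\tag{3}$$
for every network of the allowed depth and size. We may assume that $\epsilon<\kappa/16$.

**Step 1: spectral bands.** The matrix $\Sigma=\int xx^\top d\lambda$ has trace at most $2$. Order its eigenvectors by decreasing eigenvalue. For $1\le j\le J=\lfloor\log_2d\rfloor+1$, let band $j$ be spanned by the eigenvectors with indices in $[2^{j-1},2^j)$. Write $x^{(j)}$ for the projection of $x$ onto this band. The restriction $\Sigma_j$ of $\Sigma$ to the band satisfies
$$\Sigma_j\preceq2^{2-j}I.\tag{4}$$

Put $\rho=\kappa/(32J)$ and $r=\gamma=\Gamma^{-C_0}$, where $C_0$ is a sufficiently large absolute constant. In each band, apply Lemma A.1 to the projection of $Q\cup\{0\}$, with a common $t=O(\log n)$. Form a grid of scale $r$, and denote its label by $z_j(x)$.

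By averaging, we can fix the shifts so that the points having some grid coordinate within $2\gamma$ of $\mathbb Z$ have $\lambda$-mass at most $\delta=8\gamma tJ$.

Call $z_j$ *large* if $\|z_j\|_\infty>R=\lceil\rho/r\rceil$. Each coordinate of $z_j$ differs from the corresponding coordinate of $Gx^{(j)}/r$ by at most $1$. So Lemma A.1 gives, on $Q$,
$$z_j\text{ large}\ \Longrightarrow\ \|x^{(j)}\|\ge\frac{c\rho}{\sqrt t},\qquad z_j\text{ not large}\ \Longrightarrow\ \|x^{(j)}\|\le2\rho.\tag{5}$$

**Step 2: a band with misplaced mass.** Define the *coarse label* of band $j$ to be $z_j$ if $z_j$ is large, and the symbol $*$ otherwise. Partition $Q$ by the coarse labels of the first $j$ bands. Let $A_j$ be the sum of $|\nu(E)|$ over the parts $E$. By (3),
$$A_0=|\nu(1)|\le\epsilon<\kappa/16.$$
By (G1) and (5), points with the same coarse label in every band are at distance at most $4\rho J=\kappa/8$. So the data farther than $\kappa/4$ from $S$ lie in parts with no summary point. This gives $A_J\ge\kappa/8$.

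Let $\mathcal E_j$ be the finer partition of $Q$ by $(z_1,\dots,z_j)$. Let $T_j$ be the sum of $|\nu(E)|$ over those cells of $\mathcal E_j$ on which $z_j$ is large. When a coarse part is split by band $j$, the $\nu$-mass of its $*$-piece is the mass of the whole part minus the masses of its other pieces. Hence
$$A_j\le A_{j-1}+2T_j.$$
It follows that $T_j\ge\rho$ for some $j$. Fix this $j$.

Let $U\subseteq Q$ be the set where $z_j$ is large. Let $\mathcal O$ consist of the cells of $\mathcal E_j$ inside $U$ that contain a summary point. Then $|\mathcal O|\le m$. Since $\nu$ is nonnegative on the other cells inside $U$,
$$\rho\le T_j\le2\sum_{E\in\mathcal O}|\nu(E)|+|\nu(U)|.\tag{6}$$

**Step 3: networks for the grid.** Define $a$ as in Section A.1, with the sum running over all grid coordinates of the first $j$ bands. Then $\lambda(1-a)\le\delta$.

Call a function on $Q$ *cheap* if it is computed by a network with at most five hidden layers and $\Gamma^{O(1)}$ neurons, in which:

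- every weight vector applied to $x$ has norm at most $2^{j/2}\Gamma^{O(1)}$;
- every other weight and every bias has magnitude at most $\Gamma^{O(1)}$.

Each path uses at most one input weight vector. So (3) gives
$$|\nu(g)|\le\epsilon\,2^{j/2}\Gamma^{O(1)}\qquad\text{for every cheap }g.\tag{7}$$

On $Q$, the grid coordinates have magnitude at most $\Gamma^{O(1)}$. By Lemma A.1, their weight vectors meet the first condition above. One hidden layer therefore computes every $\beta(\zeta_i)$. It also computes piecewise linear functions $\tilde z_i$ that equal $\lfloor\zeta_i\rfloor$ when $\zeta_i$ is farther than $\gamma$ from $\mathbb Z$. A second layer computes $a$. Summing over the coordinates of band $j$, we get
$$a\mathbf 1_U=\min\Big\{a,\ \sum_i\big(\mathrm{ReLU}(\tilde z_i-R)+\mathrm{ReLU}(-\tilde z_i-R)\big)\Big\},$$
so $a\mathbf 1_U$ is cheap.

If $|\nu(U)|\ge\rho/2$, then $|\nu(a\mathbf 1_U)|\ge\rho/2-\delta\ge\rho/4$. The theorem then follows from (7), because $2^j\le2d\le2m$. By (6), we may therefore assume that
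$$\sum_{E\in\mathcal O}|\nu(E)|\ge\rho/4.\tag{8}$$

**Step 4: from masses to vectors.** For $E\in\mathcal E_j$, define
$$b_E=\int_Ea(x)\,x^{(j)}\,d\nu(x).$$
For $E\in\mathcal O$, compare $x^{(j)}$ with its value at one point of $E$. By (G1) and (5),
$$\|b_E\|\ge\frac{c\rho}{\sqrt t}|\nu(E)|-r\lambda(E)-\int_E(1-a)\,d\lambda.$$
Summing and using (8), we obtain, for large $C_0$,
$$\sum_{E\in\mathcal O}\|b_E\|\ge\frac{c\rho^2}{4\sqrt t}-2r-\delta\ge\Gamma^{-O(1)}.\tag{9}$$
Also, Cauchy–Schwarz on each cell gives
$$\sum_{E\in\mathcal E_j}\frac{b_Eb_E^\top}{\lambda(E)}\preceq\Sigma_j.\tag{10}$$

**Step 5: recovering the factor $2^{j/2}$.** Apply Lemma A.2 directly to the integer labels $(z_1,\dots,z_j)$, with $k=2\lceil\log_2(2n)\rceil$. This gives $k$-wise independent signs $\xi_E$ for $E\in\mathcal E_j$. Define
$$\phi(x)=a(x)\xi_E\quad(x\in E),\qquad u=\sum_E\frac{\xi_Eb_E}{\sqrt{\lambda(E)}}.$$
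The vector $u$ lies in band $j$, so $\nu(\phi\cdot\langle u,x\rangle)=\langle u,\sum_E\xi_Eb_E\rangle$. Pairwise independence, Cauchy–Schwarz and (9) give
$$\mathbb E\,\nu(\phi\cdot\langle u,x\rangle)=\sum_E\frac{\|b_E\|^2}{\sqrt{\lambda(E)}}\ge\frac{\big(\sum_{E\in\mathcal O}\|b_E\|\big)^2}{\sum_{E\in\mathcal O}\sqrt{\lambda(E)}}\ge\frac{\Gamma^{-O(1)}}{\sqrt{2m}}.\tag{11}$$

We now bound the same quantity from above. Feed the $\tilde z_i$ into the hashing network, and call its output $\tilde\xi$. It is available after three hidden layers, and it equals $\xi_E$ wherever $a>0$. So four hidden layers compute
$$\phi=\mathrm{ReLU}(\tilde\xi+a)-\mathrm{ReLU}(\tilde\xi-a)-a.$$
Put
$$Z=2^{-j/2}\|u\|+\max_{x\in Q}|\langle u,x\rangle|.$$
If $Z>0$, the linear function $\psi(x)=\langle u,x\rangle/Z$ is bounded by $1$ on $Q$, and its weight vector has norm at most $2^{j/2}$. Hence every function $\mathrm{ReLU}(\pm\phi\pm\psi-b)$ with $0\le b\le2$ is cheap. We use the identities
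$$4\phi\psi=(\phi+\psi)^2-(\phi-\psi)^2,\qquad s^2=2\int_0^2\big(\mathrm{ReLU}(s-b)+\mathrm{ReLU}(-s-b)\big)\,db\quad(|s|\le2).$$
Together with (7), they give
$$|\nu(\phi\cdot\langle u,x\rangle)|\le\epsilon\,\Gamma^{O(1)}2^{j/2}Z.\tag{12}$$
This also holds when $Z=0$.

By (10), $\mathbb E\|u\|^2\le2$. By (4) and (10), for each $x\in Q$, the signed sum $\langle u,x\rangle$ has variance at most $2^{2-j}$. Its $k$-th moment is the same as for fully independent signs. Khintchine's inequality therefore gives
$$\mathbb E\max_{x\in Q}|\langle u,x\rangle|\le|Q|^{1/k}\sqrt k\,2^{1-j/2}\le C\,2^{-j/2}\sqrt{\log(2n)}.$$
Thus $2^{j/2}\,\mathbb EZ\le C\sqrt{\log(2n)}$. Taking expectations in (12) and comparing with (11) yields $\epsilon\ge\Gamma^{-O(1)}/\sqrt m$. Any network with error at least $\epsilon/2$ proves the theorem. ∎
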